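# The Price of Flatness in PAC-Bayesian Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs predictor is flat on a sample when a single hypothesis, its summary, has nearly the same error there. An existing PAC-Bayesian adaptation bound for multiclass learners assumes flatness on the target, where labels are missing. We ask how much KL-divergence it costs to enforce this property for every possible labeling. For tolerance $\rho$, graph dimension $d$, $C$ classes and a randomly drawn summary, the worst-case price is, up to universal constants,

$$d\cdot\min\{B\ln(1+B),\ \ln(C+B)\},\qquad B=1/(\rho\sqrt d).$$

It never exceeds $O(\rho^{-2})$, whatever the model. For fixed $d$, it is logarithmic in $1/\rho$ for binary learners, but of order $\rho^{-1}\ln(1/\rho)$ for large label spaces. The upper bound writes any posterior as a mixture of flat posteriors, which removes the flatness assumption from the adaptation bound. We also show that flatness enforced on the source transfers to any target, up to the square root of the divergence and with no adaptability term. The square root is necessary.

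## 1 Introduction

PAC-Bayesian adaptation bounds control the target error of a stochastic predictor through its source error, a divergence between domains, an adaptability term and a KL-divergence from a prior (Germain et al., 2020; Sicilia et al., 2022). In the multiclass bound of Sicilia et al. (2022), the divergence is an average over the posterior, and each Monte-Carlo draw requires training a network. Those authors reduce the work to a single hypothesis by assuming that the posterior is $\rho$-flat: its error is within $\rho$ of the error of that hypothesis, on both domains. Checking this on the target requires target labels. In experiments, they find that $\rho$ is usually small and that it falls as the KL-divergence grows.

This last observation suggests treating flatness as something a learner can pay for. A point mass is perfectly flat, but its KL-divergence may be infinite. Shrinking a Gaussian posterior has a cost that grows with the number of parameters. We therefore ask: *what is the least KL-divergence that makes a posterior flat, however the target is labeled?*

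We determine this price, up to universal constants, jointly in the tolerance, the dimension of the class and the number of labels (Thm. 3). The upper bound comes from a decomposition of an arbitrary posterior into components on which every risk concentrates (Thm. 4). It yields a single-hypothesis adaptation bound with no flatness assumption (Cor. 1). The lower bound exposes a regime that only multiclass learners have, where the price is exponentially larger than for binary learners of the same dimension. Lastly, we show how much flatness survives when the decomposition sees only the source (Thm. 5).

## 2 Background

### 2.1 Notation and Assumptions

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $2\le|\mathcal Y|=C<\infty$. For a distribution $\mathbb D$ over $\mathcal X\times\mathcal Y$, with marginal $\mathbb D_X$, the risk is $\mathbf R_{\mathbb D}(h)=\Pr(h(X)\ne Y)$. For a distribution $\mathbb Q$ over $\mathcal H$, the Gibbs risk is $\mathbf R_{\mathbb D}(\mathbb Q)=\mathbf E_{H\sim\mathbb Q}\mathbf R_{\mathbb D}(H)$. We identify samples with their empirical distributions and assume measurability throughout.

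The learner sees a labeled source sample $S$ and the features $T_X$ of a target sample $T\sim\mathbb T^m$. The adaptability is $\tilde\lambda=\min_{\eta\in\mathcal H}\{\mathbf R_S(\eta)+\mathbf R_T(\eta)\}$. For marginals $\nu,\nu'$, the model-dependent divergence is

$$\mathbf d_{h\Delta\mathcal H}(\nu,\nu')=\sup_{h'\in\mathcal H}|\nu(h\ne h')-\nu'(h\ne h')|,$$

and $\mathbf d_{\mathcal H\Delta\mathcal H}$ is its supremum over $h$. From now on, $\nu$ denotes a finitely supported marginal, such as $T_X$.

For $z=(x,y)$, put $c_z(h)=1[h(x)=y]$. The **graph dimension** of $\mathcal H$ (Natarajan, 1989) is the VC dimension of the maps $z\mapsto c_z(h)$. For binary classes it is the usual VC dimension. We let $d\in\{1,2,\dots,\infty\}$ be any upper bound on it.

### 2.2 Some Existing Bounds

#### 2.2.1 Adaptation Based on Flatness

Sicilia et al. call $\mathbb Q$ **$\rho$-flat** on $\mathbb D$, with summary $\mu\in\mathcal H$, if $|\mathbf R_{\mathbb D}(\mathbb Q)-\mathbf R_{\mathbb D}(\mu)|\le\rho$.

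**Theorem 1** (Sicilia et al., 2022). *Let $m\ge8$, let the prior $\mathbb P$ be independent of $T$, and put*

$$\Gamma(\mathbb Q)=\sqrt{\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln(2\sqrt m/\delta)}{2m}}.$$

*With probability at least $1-\delta$, every $\mathbb Q$ satisfies*

$$\mathbf R_{\mathbb T}(\mathbb Q)\le\tilde\lambda+\mathbf R_S(\mathbb Q)+\mathbf E_{H\sim\mathbb Q}\mathbf d_{H\Delta\mathcal H}(S_X,T_X)+\Gamma(\mathbb Q).\tag{1}$$

*On the same event, if $\mathbb Q$ is $\rho_S$-flat on $S$ and $\rho_T$-flat on $T$ with summary $\mu$, then*

$$\mathbf R_{\mathbb T}(\mathbb Q)\le\rho_S+\rho_T+\tilde\lambda+\mathbf R_S(\mathbb Q)+\mathbf d_{\mu\Delta\mathcal H}(S_X,T_X)+\Gamma(\mathbb Q).\tag{2}$$

**Unobserved Flatness.** Eq. (2) needs only one divergence computation. However, it adds a second term, $\rho_T$, that depends on target labels. This is the term we wish to control.

#### 2.2.2 Decomposition Based on Stochastic Localization

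The closest general tool is the following decomposition, stated here for risks.

**Theorem 2** (Eldan, 2020). *For every $\mathbb Q$, $\nu$ and $\kappa>0$, there is a mixture $\mathbb Q=\mathbf E\,\mathbb Q_U$ with $\mathbf E\,\mathrm{KL}(\mathbb Q_U\|\mathbb Q)\le\kappa$ and*

$$\sup_{\mathbb D_X=\nu}\mathbf E\,\mathrm{Var}_{\mathbb Q_U}(\mathbf R_{\mathbb D})\le\frac1\kappa,\qquad \mathbf E\sup_{\mathbb D_X=\nu}\mathrm{Var}_{\mathbb Q_U}(\mathbf R_{\mathbb D})\le\frac1{\sqrt\kappa}.$$

**Order of Quantifiers.** The first inequality gives deviations of order $\rho$ at price $\rho^{-2}$, but only when the labeling is fixed before a random component is drawn. It does not provide one posterior that is flat for all labelings. The second does, at price $\rho^{-4}$.

**No Role for the Hypothesis Class.** These rates ignore $d$ and $C$. One can instead partition $\mathcal H$ into cells of disagreement at most $\rho$, at price $O(d\ln(C/\rho))$ (Haussler, 1995). Even the minimum of this and $\rho^{-2}$ is not the right answer.

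### 2.3 Other Related Works

Decompositions by conditioning on a few coordinates go back to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). El Alaoui and Montanari (2022) derive Thm. 2 in a similar way. Austin (2018) decomposes measures on product spaces into components that concentrate all Lipschitz functions, with a component count that can be exponential in the number of coordinates. The $\epsilon$-good sets of Malliaris and Shelah (2014) are a combinatorial analogue of flat posteriors, under a stability assumption.

Our proof uses two existing ideas. One is the relation between strong data processing and convex envelopes (Anantharam et al., 2013). The other is the use of one-inclusion graphs to bound conditional variances (Haussler et al., 1994; Haussler, 1995).

In PAC-Bayes, disintegrated bounds certify a single draw directly (Catoni, 2007; Viallard et al., 2024), but do not imply that its risk is near the Gibbs risk. Other derandomizations pay a penalty based on disagreement (Bazinet et al., 2026) or smoothness (Lemire Paquin et al., 2026). We know of no earlier characterization of the price studied here.

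## 3 Proposed Bounds

We first state the price of flatness. We then give the decomposition that attains it, and finally study transfer. Appendix A contains the proofs.

### 3.1 The Price of Flatness for Multiclass Learners

**Definition 1.** A posterior $\mathbb Q$ is **label-free $\rho$-flat** on $\nu$ if there is a distribution $\mathbb M$ over $\mathcal H$ such that, for every $\mathbb D$ with $\mathbb D_X=\nu$,

$$\Pr_{\mu\sim\mathbb M}\big(|\mathbf R_{\mathbb D}(\mathbb Q)-\mathbf R_{\mathbb D}(\mu)|\le\rho\big)\ge3/4.$$

The **price of flatness** is

$$\mathsf K(\rho,d,C)=\sup_{\mathcal H,\nu,\mathbb Q}\ \inf\{\mathrm{KL}(\mathbb Q'\|\mathbb Q):\mathbb Q'\text{ is label-free }\rho\text{-flat on }\nu\},$$

where $\mathcal H$ ranges over classes with $C$ labels and graph dimension at most $d$.

**Theorem 3.** *Let $0<\rho\le1/100$, $1\le d<\infty$, $C\ge2$ and $B=1/(\rho\sqrt d)$. Up to universal constants,*

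$$\mathsf K(\rho,d,C)\asymp d\cdot\min\{B\ln(1+B),\ \ln(C+B)\}.$$

The formula has three regimes.

| Regime | Condition | Order of the price |
|---|---|---|
| Large models | $B\le1$ | $1/\rho^2$ |
| Small models, few labels | $B>1$, $\ln C\le B\ln(2B)$ | $d\ln\dfrac{C}{d\rho^2}$ |
| Small models, many labels | $B>1$, $\ln C>B\ln(2B)$ | $\dfrac{\sqrt d}{\rho}\ln\dfrac{e}{d\rho^2}$ |

Once $d\ge\rho^{-2}$, enlarging the model or the label space costs nothing more. The third regime needs exponentially many labels, as when labels are sequences.

**Why the Summary Is Random.** A fixed summary $\mu$ must also work when $\mu$ itself supplies the labels. This forces $\mathbb Q'$ to disagree with $\mu$ at rate at most $\rho$. For uniform $\mathbb Q$ on $\mathcal Y^{[d]}$ and uniform $\nu$, Fano's inequality then gives $\mathrm{KL}(\mathbb Q'\|\mathbb Q)\ge\frac12d\ln C$. So no deterministic summary has a price independent of $d$ or of $C$.

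### 3.2 Decomposing a Posterior into Flat Components

For an integer $k\ge1$ and $\delta\in(0,1)$, define

$$\rho_k(\delta)=\frac{30}{k}\Big(\sqrt{\min\{d,k\}\ln(2/\delta)}+\ln(2/\delta)\Big),$$

$$\kappa_k=\begin{cases}k\ln2,&k\le d,\\ \min\{k\ln\lceil k/d\rceil,\ d\ln(ekC/d)\},&k>d.\end{cases}$$

**Theorem 4.** *For every $\mathbb Q$, $\nu$ and $k$, there is a finite mixture $\mathbb Q=\sum_ip_i\mathbb Q_i$ with*

$$\sum_ip_i\,\mathrm{KL}(\mathbb Q_i\|\mathbb Q)\le4\kappa_k$$

*and the following property. For every $i$, every $\omega\ge1$, every $\mathbb D$ with $\mathbb D_X\le\omega\nu$, and every $\delta\in(0,1)$,*

$$\Pr_{\mu\sim\mathbb Q_i}\big(|\mathbf R_{\mathbb D}(\mathbb Q_i)-\mathbf R_{\mathbb D}(\mu)|>\omega\rho_k(\delta)\big)\le\delta.\tag{3}$$

**Comparison to Thm. 2.** Taking $d=\infty$ covers all classes. In that case, the price of flatness for all labelings drops from $\rho^{-4}$ to the optimal $\rho^{-2}$. The guarantee holds for every component and has exponential tails. For finite $d$, the deviations decay as $\sqrt d/k$ instead of $1/\sqrt k$.

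**Summary of Approach.** We probe a hypothesis at $k$ random unlabeled points and record a short random hash of each prediction. We then split $\mathbb Q$ into components on which these records explain at most half the variance of any function of the hypothesis. This costs a constant multiple of the information in the records.

On the other hand, for any labeling, the records predict whether the hypothesis is correct at a fresh point with error $O(d/k)$. Both facts can hold only if correctness at a typical point has variance $O(d/k)$ to begin with. A Bernstein-type argument then gives Eq. (3). Hashing into about $k/d$ values is what removes the dependence on $C$.

**Corollary 1.** *In the setting of Thm. 1, let $\mathbb Q$ be the output of any adaptation algorithm. Apply Thm. 4 with $\nu=(S_X+T_X)/2$, select a component $\mathbb Q'$ by any rule, and then draw $\mu\sim\mathbb Q'$. With probability at least $1-3\delta$,*

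$$\mathbf R_{\mathbb T}(\mathbb Q')\le4\rho_k(\delta)+\tilde\lambda+\mathbf R_S(\mathbb Q')+\mathbf d_{\mu\Delta\mathcal H}(S_X,T_X)+\Gamma(\mathbb Q').\tag{4}$$

*If $\mathbb Q_i$ is selected with probability $p_i$, the left side averages to $\mathbf R_{\mathbb T}(\mathbb Q)$. The right side then averages to at most the right side of Eq. (1) plus $4\rho_k(\delta)+\sqrt{2\kappa_k/m}$.*

Adaptability is now the only term in the bound that involves target labels. For fixed $\delta$, the choice $d=\infty$, $k=\lceil\sqrt m\rceil$ gives an overhead of $O(m^{-1/4})$ for every model. Section 4 shows that label-free flattening cannot improve this exponent.

### 3.3 Transfer of Flatness Across Domains

Sicilia et al. ask whether flat regions transfer, and study the question empirically. For our components there is a guarantee, and it involves exactly the divergence in Eq. (1).

**Theorem 5.**

*(a) Every component $\mathbb Q_i$ constructed in Thm. 4 satisfies, for every distribution $\mathbb D$ over $\mathcal X\times\mathcal Y$,*

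$$\mathbf E_{\mu\sim\mathbb Q_i}\big(\mathbf R_{\mathbb D}(\mathbb Q_i)-\mathbf R_{\mathbb D}(\mu)\big)^2\le\frac2k+\mathbf E_{H\sim\mathbb Q_i}\mathbf d_{H\Delta\mathcal H}(\nu,\mathbb D_X).$$

*(b) For all $\epsilon\in(0,1/2]$ and $N\ge1$, there are a binary class $\mathcal H$, a marginal $\nu$ and a posterior $\mathbb Q$ with the following property. Whenever $\mathrm{KL}(\mathbb Q'\|\mathbb Q)<N/10$, some $\mathbb D$ with $\mathbf d_{\mathcal H\Delta\mathcal H}(\nu,\mathbb D_X)=\epsilon$ satisfies*

$$|\mathbf R_{\mathbb D}(\mathbb Q')-\mathbf R_{\mathbb D}(\mu)|\ge\sqrt{\epsilon/8}\qquad\text{for all }\mu\in\mathcal H.$$

Take $\nu=S_X$. At price $O(1/\epsilon)$, the source features alone give flatness $O(\sqrt\epsilon)$ on each target within divergence $\epsilon$. The target labels may be unrelated to the source labels. Improving this tolerance by more than a constant factor has no finite worst-case price.

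## 4 Hard Instances

Three constructions give the lower bounds.

**Singletons.** On $[t]$, take the binary hypotheses $h_s(x)=1[x=s]$. Suppose a posterior is undecided about $s$. Under a suitable labeling, its expected number of correct predictions is then bounded away from the number made by any one hypothesis. Resolving $s$ costs about $\ln t$.

**Prefixes.** Fix $1\le L\le t$. For each sequence $s=(s_1,\dots,s_L)$ of distinct points of $[t]$, define

$$h_s(x)=\begin{cases}(s_1,\dots,s_i),&x=s_i,\\ s,&x\notin\{s_1,\dots,s_L\}.\end{cases}\tag{5}$$

Labels that reveal part of the hypothesis are a familiar device in multiclass lower bounds (Daniely et al., 2015). This class has graph dimension one. Yet as soon as a prefix is resolved, another labeling tests the next entry. For $L=t$, the posterior must resolve a whole permutation, at a cost of about $t\ln t$.

Products of these two classes match all three regimes of Thm. 3. They also settle the exponent after Cor. 1. Take $n$ copies with $t=2$, the uniform prior, and a sample of size $m=4n^2$ that contains each point equally often. By Lemma 7 below, every label-free $\rho$-flat posterior $\mathbb Q'$ has $\rho=\Omega(n^{-1/2})$ or KL-divergence $\Omega(n)$. Either way, $\rho+\Gamma(\mathbb Q')=\Omega(m^{-1/4})$.

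**Weak Signals.** Let hypotheses predict independent fair signs on the source, and signs with bias $\pm\gamma$ on the target. Risks then move by order $\gamma$, while disagreements move by order $\gamma^2$. This gives Thm. 5(b).

## 5 Conclusion

We determined the KL-divergence needed to make a Gibbs predictor flat without labels. The price is bounded independently of the model, and for small models it separates binary from multiclass learners. The same construction gives flatness that transfers across domains at the optimal square-root rate. Two questions remain.

**Computation.** Our results concern information only. The components solve a non-convex problem over distributions, and we give no efficient algorithm for it.

**Parametric Posteriors.** The components need not be Gaussian, and the summary is a draw rather than the mean. The price of flatness within a Gaussian family is open.

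## A Proofs

### A.1 Theorems 1 and 2

Thm. 1 restates Thms. 2 and 6 of Sicilia et al. (2022). We recall why one event serves all summaries. Maurer (2004) and Pinsker's inequality give, with probability at least $1-\delta$, that $\mathbf R_{\mathbb T}(\mathbb Q)\le\mathbf R_T(\mathbb Q)+\Gamma(\mathbb Q)$ for all $\mathbb Q$. The triangle inequality gives $\mathbf R_T(h)\le\tilde\lambda+\mathbf R_S(h)+\mathbf d_{h\Delta\mathcal H}(S_X,T_X)$ for all $h$. Average over $h$ for Eq. (1). Take $h=\mu$ and use flatness for Eq. (2).

For Thm. 2, map $h$ to the unit vector $(\sqrt{\nu(x)}\,1[h(x)=y])_{x,y}$. Each accuracy $1-\mathbf R_{\mathbb D}(h)$ is a linear functional of this vector, of norm at most one. Cor. 3 of Eldan (2020) gives a mixture with entropy loss at most $\kappa$ whose covariances satisfy $\mathbf E\,\Sigma_U\preceq I/\kappa$ and $\mathbf E\,\mathrm{tr}\,\Sigma_U^2\le1/\kappa$. Both claims follow. ∎

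### A.2 Theorem 4

#### A.2.1 Notation

Let $b=2$ if $k\le d$, and $b=\lceil k/d\rceil\ge2$ otherwise. A **probe** is a pair $(X,\theta)$, where $X\sim\nu$ and $\theta:\mathcal Y\to[b]$ is an independent uniformly random function. The **response** of $h$ is $\theta(h(X))$.

Draw $H\sim\mathbb Q$ and, independently, a sequence of i.i.d. probes. Let $W^j$ record the first $j$ probes and the responses of $H$ to them. Write $\mathbb Q^{(j)}$ for the law of $W^j$ and $I_j(\mathbb Q)$ for the mutual information $I(H;W^j)$. Put

$$\Phi(\mathbb Q)=2I_k(\mathbb Q)+kI_1(\mathbb Q).$$

Call $\mathbb Q$ **contracting** if every $\mathbb Q'$ with bounded density relative to $\mathbb Q$ satisfies

$$G(\mathbb Q'):=\mathrm{KL}(\mathbb Q'\|\mathbb Q)-2\,\mathrm{KL}(\mathbb Q'^{(k)}\|\mathbb Q^{(k)})-k\,\mathrm{KL}(\mathbb Q'^{(1)}\|\mathbb Q^{(1)})\ge0.\tag{6}$$

For bounded $g$, take the density $1+\tau(g-\mathbf Eg)$ and expand to second order as $\tau\to0$. This shows that a contracting $\mathbb Q$ satisfies

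$$\mathrm{Var}\,g(H)\ge2\,\mathrm{Var}\,\mathbf E[g(H)\mid W^k]+k\,\mathrm{Var}\,\mathbf E[g(H)\mid W^1].\tag{7}$$

#### A.2.2 Lemmas

Lemmas 1 and 2 produce contracting components. Lemma 1 is a two-channel form of the envelope characterization of Anantharam et al. (2013, Thm. 4). Lemmas 3–5 show that contracting posteriors are flat.

**Lemma 1.** *Let $a$ be a bounded function on $\mathcal H$ and $\mathbb P$ a distribution over $\mathcal H$. Any minimizer $\mathbb Q$ of*

$$F(\mathbb Q')=\mathbf E_{\mathbb Q'}a+\mathrm{KL}(\mathbb Q'\|\mathbb P)+\Phi(\mathbb Q')$$

*is contracting.*

*Proof.* Since $F(\mathbb Q)\le F(\mathbb P)<\infty$, the function $\ln(d\mathbb Q/d\mathbb P)$ is $\mathbb Q$-integrable. Let $\varphi_j(h)$ be the KL-divergence of the law of $W^j$ given $H=h$ from $\mathbb Q^{(j)}$. For $\mathbb Q'$ with bounded density relative to $\mathbb Q$,

$$I_j(\mathbb Q')=\mathbf E_{\mathbb Q'}\varphi_j-\mathrm{KL}(\mathbb Q'^{(j)}\|\mathbb Q^{(j)}).$$

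Hence $F(\mathbb Q')=\Lambda(\mathbb Q')+G(\mathbb Q')$, where

$$\Lambda(\mathbb Q')=\mathbf E_{\mathbb Q'}\big[a+\ln(d\mathbb Q/d\mathbb P)+2\varphi_k+k\varphi_1\big]$$

is linear. For small $\tau$ of either sign, $\mathbb Q_\tau=\mathbb Q+\tau(\mathbb Q'-\mathbb Q)$ is a distribution and $G(\mathbb Q_\tau)=O(\tau^2)$. Minimality therefore forces $\Lambda(\mathbb Q')=\Lambda(\mathbb Q)$. Thus $G(\mathbb Q')=F(\mathbb Q')-F(\mathbb Q)\ge0$. ∎

**Lemma 2.** *Every $\mathbb Q$ is a finite mixture $\sum_ip_i\mathbb Q_i$ of contracting posteriors with $\sum_ip_i\mathrm{KL}(\mathbb Q_i\|\mathbb Q)\le4\kappa_k$.*

*Proof.* Hypotheses have finitely many restrictions to the support of $\nu$. It suffices to decompose the law of the restriction. Indeed, we can lift each component by keeping the conditional law of $H\sim\mathbb Q$ given its restriction. Lifting preserves the mixture and its KL cost, and it preserves Eq. (6) by data processing. So assume that $\mathcal H$ is finite and $\mathbb Q$ has full support.

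The function $F(\mathbb Q')=\mathrm{KL}(\mathbb Q'\|\mathbb Q)+\Phi(\mathbb Q')$ is continuous on the simplex. By compactness and Carathéodory's theorem, its lower convex envelope $\check F$ satisfies $\check F(\mathbb Q)=\sum_ip_iF(\mathbb Q_i)$ for some finite mixture $\mathbb Q=\sum_ip_i\mathbb Q_i$ with all $p_i>0$.

As $\mathbb Q$ is in the relative interior, there is an affine $A\le F$ with $A(\mathbb Q)=\check F(\mathbb Q)$. Then $\sum_ip_i(F-A)(\mathbb Q_i)=0$, so each $\mathbb Q_i$ minimizes $F-A$. By Lemma 1, each is contracting.

To bound the cost, compare with the mixture obtained by conditioning $\mathbb Q$ on $W^k$. Writing $I_j=I_j(\mathbb Q)$, the chain rule gives

$$\sum_ip_i\mathrm{KL}(\mathbb Q_i\|\mathbb Q)\le\check F(\mathbb Q)\le I_k+2(I_{2k}-I_k)+k(I_{k+1}-I_k).$$

The increment $I_{j+1}-I_j$ is the entropy of a new response given its probe and $W^j$. It is nonincreasing in $j$, so the right side is at most $4I_k$.

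Finally, $I_k$ is the entropy of $k$ responses given their probes, so $I_k\le k\ln b$. Given the probes, the responses are determined by the values of $c_z(H)$ at no more than $kC$ pairs $z$. For $k>d$, Sauer's lemma therefore gives $I_k\le d\ln(ekC/d)$. Hence $I_k\le\kappa_k$. ∎

The next lemma uses a theorem of Haussler et al. (1994): the subgraph of the Boolean cube induced by a set of VC dimension at most $D$ has an orientation with all out-degrees at most $D$.

**Lemma 3.** *Let $V\subseteq\{0,1\}^n$ be nonempty with VC dimension at most $d<\infty$. Let $s(v)$ be the Hamming distance from $v$ to $V$. The whole cube has an orientation in which each $v$ has out-degree at most $10d+10s(v)+5$.*

*Proof.* Let $V_s=\{v:s(v)\le s\}$, and suppose it shatters $r$ coordinates. Sauer's lemma and the bound $\binom r{\le j}\le8^j(9/8)^r$ give

$$2^r\le\binom r{\le d}\binom r{\le s}\le8^{d+s}(81/64)^r.$$

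Hence $r\le5(d+s)$, and $V_s$ has an orientation with out-degrees at most $5(d+s)$.

Orient each cube edge $\{v,v'\}$ as in $V_s$, where $s=\max\{s(v),s(v')\}$. The edges at $v$ use only the indices $s(v)$ and $s(v)+1$. Adding the two out-degree bounds proves the claim. ∎

**Lemma 4.** *Let $\mathbb Q$ be contracting, $k>d$, and $q_z=\mathbf E_{\mathbb Q}c_z(H)$. For every $\bar{\mathbb D}$ with marginal $\nu$,*

$$\mathbf E_{Z\sim\bar{\mathbb D}}\,q_Z(1-q_Z)\le52d/k.$$

*Proof.* Take $n=k+1$ probes. For the analysis only, draw labels $Y_i\sim\bar{\mathbb D}(\cdot\mid X_i)$ with independent randomness. Set $Z_i=(X_i,Y_i)$ and

$$v_i=1[\theta_i(H(X_i))=\theta_i(Y_i)].$$

Each $v_i$ differs from $c_{Z_i}(H)$ with probability at most $1/b$. Given $Z_{1:n}$, apply Lemma 3 to $V=\{(c_{Z_i}(h))_{i\le n}:h\in\mathcal H\}$. Note that $\mathbf E\,s(v)\le n/b$.

The coordinates other than $i$ specify an edge of the cube. Predict $v_i$ from the head of that edge. The total number of mistakes is the out-degree of $v$. Since conditional means minimize squared error,

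$$\sum_{i\le n}\mathbf E\,\mathrm{Var}(v_i\mid v_{-i},Z_{1:n})\le10d+5+10n/b.$$

The summands are equal by exchangeability. So $\hat c=\mathbf E[v_n\mid v_{1:k},Z_{1:n}]\in[0,1]$ satisfies

$$\mathbf E(\hat c-c_{Z_n}(H))^2\le\frac{10d+5}{n}+\frac{10}b+\frac1b\le\frac{26d}k.$$

Now condition on $Z_n=z$. This does not change the law of $(H,W^k,Y_{1:k})$, and $\hat c$ becomes a function of $(W^k,Y_{1:k})$. The labels $Y_{1:k}$ are independent of $H$ given $W^k$. Therefore

$$\mathbf E[(\hat c-c_z(H))^2\mid Z_n=z]\ge\mathbf E\,\mathrm{Var}(c_z(H)\mid W^k)\ge\tfrac12q_z(1-q_z),$$

where the last step is Eq. (7) with $g=c_z$. Average over $z$. ∎

**Lemma 5.** *Every contracting $\mathbb Q$ satisfies Eq. (3).*

*Proof.* Given $\mathbb D_X\le\omega\nu$, choose $\bar{\mathbb D}\ge\mathbb D/\omega$ with marginal $\nu$ by labeling the leftover mass arbitrarily. Let $w\in[0,1]$ be the density of $\mathbb D/\omega$ relative to $\bar{\mathbb D}$. With $q_z$ as in Lemma 4, put

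$$f(h)=\mathbf E_{Z\sim\bar{\mathbb D}}\,w(Z)(c_Z(h)-q_Z)=\frac{\mathbf R_{\mathbb D}(\mathbb Q)-\mathbf R_{\mathbb D}(h)}\omega.$$

Take one labeled probe $(Z,\theta)$ as in Lemma 4, and define

$$\tilde q_z=\tfrac1b+\big(1-\tfrac1b\big)q_z,\qquad\xi=w(Z)\big(1[\theta(H(X))=\theta(Y)]-\tilde q_Z\big).$$

Then $|\xi|\le1$ and $\mathbf E[\xi\mid H]=(1-1/b)f(H)$. Under $\mathbb Q$ we have $\mathbf E\xi=0$ and

$$\mathbf E\xi^2\le\mathbf E\,\tilde q_Z(1-\tilde q_Z)\le\mathbf E\,q_Z(1-q_Z)+\frac1b\le\sigma^2:=\frac{53\min\{d,k\}}k.$$

The last step uses Lemma 4 if $k>d$ and is trivial otherwise. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\ln\mathbf Ee^{\alpha\xi}\le\alpha^2\sigma^2$ for $0<\alpha\le1$.

Let $r=\rho_k(\delta)$ and $\ell=\ln(2/\delta)$. Suppose $\mathbb Q(f>r)>\delta/2$, and let $\mathbb Q'$ be $\mathbb Q$ conditioned on this event. The variable $\xi$ is obtained from $W^1$ by a fixed randomized map. Eq. (6), data processing and the Donsker–Varadhan inequality give

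$$\ell>\mathrm{KL}(\mathbb Q'\|\mathbb Q)\ge k\,\mathrm{KL}(\mathbb Q'^{(1)}\|\mathbb Q^{(1)})\ge k(\alpha r/2-\alpha^2\sigma^2).$$

Choosing $\alpha=\min\{1,\sqrt{\ell/(k\sigma^2)}\}$ yields $r<4\max\{\sqrt{\sigma^2\ell/k},\ \ell/k\}$. As $4\sqrt{53}<30$, this contradicts the definition of $r$. The same argument with $-\xi$ bounds the other tail. ∎

#### A.2.3 Proof

Take the mixture of Lemma 2 and apply Lemma 5 to each component. ∎

### A.3 Theorem 3

#### A.3.1 Lemmas

Call a finite class $\mathcal G\subseteq\mathcal Y^{[t]}$ **splittable** if the following holds. For every distribution $q$ on $\mathcal G$ with no atom above $3/4$, there are labelings $y^0,y^1\in\mathcal Y^{[t]}$ such that

$$A(h)=|\{x:h(x)=y^1(x)\}|-|\{x:h(x)=y^0(x)\}|$$

satisfies $|A(h)-\mathbf E_qA|\ge1/4$ for all $h\in\mathcal G$.

**Lemma 6.** *For all $t,C\ge2$, there is a splittable class $\mathcal G$ with $C$ labels, graph dimension at most one, and*

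$$\ln|\mathcal G|\ge\tfrac1{12}\min\{t\ln t,\ \ln(C+t)\}.$$

*Proof.* We use one observation twice. If some masses are each at most $3/4$ and total more than $3/4$, a subcollection has total in $[1/4,3/4]$. Indeed, either one mass is at least $1/4$, or we can add masses until the total first reaches $1/4$.

*Case $C<t^2$.* Use the singleton class, which has graph dimension one. Choose $E\subseteq[t]$ with $q(s\in E)\in[1/4,3/4]$. Take $y^0\equiv0$ and $y^1=1_E$. Then $A(h_s)=2\cdot1[s\in E]-|E|$, so the class is splittable. Also $\ln t\ge\frac13\ln(C+t)$.

*Case $C\ge t^2$.* Use Eq. (5) with $L=\min\{t,\lfloor\log_t(C/2)\rfloor\}\ge1$. Including one label $\bot$ that no hypothesis predicts, we need at most $1+t+\dots+t^L\le2t^L\le C$ labels.

Each set $\{s:h_s(x)=p\}$ is either empty or consists of all sequences extending $p$. Any two such sets are nested or disjoint. So the graph dimension is at most one.

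Given $q$, choose a longest prefix $p$, possibly empty, whose mass exceeds $3/4$. It has length less than $L$, and each one-step extension has mass at most $3/4$. Choose a set $E$ of these extensions with total mass in $[1/4,3/4]$. Let $y^0\equiv\bot$. Let $y^1(x)=(p,x)$ if $(p,x)\in E$, and $y^1(x)=\bot$ otherwise. Then $A(h_s)=1[s\text{ extends a member of }E]$, so the class is splittable.

Finally,

$$|\mathcal G|=t(t-1)\cdots(t-L+1)\ge(t!)^{L/t}\ge t^{L/2}.$$

Here $L\ln t\ge\min\{t\ln t,\frac12\ln(C/2)\}$. Since $C\ge4$, we also have $(C/2)^3\ge2C\ge C+t$. The size bound follows. ∎

We also need a simple fact. If a distribution $q$ on $N\ge2$ points has an atom above $3/4$, data processing gives

$$\mathrm{KL}(q\|\mathrm{Unif})\ge\tfrac34\ln\tfrac{3N}4+\tfrac14\ln\tfrac N{4(N-1)}\ge\tfrac16\ln N.\tag{8}$$

For $N=2$, the middle expression exceeds $0.13$. For $N\ge3$, it is at least $\frac34\ln N-0.57$. Both suffice.

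**Lemma 7.** *Let $\mathcal G$ be splittable with $|\mathcal G|\ge2$. Let $\mathcal H=\mathcal G^n$ act blockwise on $[n]\times[t]$, and let $\nu$ and $\mathbb Q$ be uniform. If $\rho t\sqrt n\le1/46$, every label-free $\rho$-flat $\mathbb Q'$ has $\mathrm{KL}(\mathbb Q'\|\mathbb Q)\ge\frac n{12}\ln|\mathcal G|$.*

*Proof.* Suppose the KL-divergence is smaller. Since $\mathbb Q$ is a product, this divergence is at least the sum of the divergences of the block marginals. By Eq. (8), a set $J$ of more than $n/2$ blocks has marginals with no atom above $3/4$.

For each $j\in J$, take the two labelings given by splittability and choose between them with an independent fair bit $\varepsilon_j$. Fix any labels on the other blocks. Call the resulting distribution $\mathbb D_\varepsilon$. For each fixed $\mu\in\mathcal H$,

$$nt\big(\mathbf R_{\mathbb D_\varepsilon}(\mathbb Q')-\mathbf R_{\mathbb D_\varepsilon}(\mu)\big)=a_0+\sum_{j\in J}\varepsilon_ja_j,\qquad|a_j|\ge\tfrac14\ \ (j\in J).$$

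By the Littlewood–Offord lemma of Erdős (1945), this sum lies in any given half-open interval of length $1/4$ with probability at most

$$\binom{|J|}{\lfloor|J|/2\rfloor}2^{-|J|}\le\min\{1/2,\sqrt{2/n}\}.$$

Flatness requires the sum to lie in $[-\rho nt,\rho nt]$, which is covered by $\lfloor8\rho nt\rfloor+1$ such intervals. If $8\rho nt<1$, this has probability at most $1/2$. Otherwise, it has probability at most $16\rho nt\sqrt{2/n}\le1/2$.

Average over $\mu\sim\mathbb M$, for any $\mathbb M$. Some fixed $\varepsilon$ then has success probability at most $1/2$, contradicting Def. 1. ∎

#### A.3.2 Proof

*Upper bound.* We have $\rho_k(1/4)\le106\sqrt{\min\{d,k\}}/k$. Some component in Thm. 4 has KL-divergence at most $4\kappa_k$ from $\mathbb Q$, and we take $\mathbb M$ to be that component.

If $B\ge1$, set $k=\lceil106\,dB\rceil$. Then $\rho_k(1/4)\le\rho$ and

$$\kappa_k\le d\min\{107B\ln(108B),\ \ln(107eBC)\},$$

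which has the required order.

If $B<1$, apply Thm. 4 with the dimension bound $\infty$ and $k=\lceil106^2/\rho^2\rceil$. The cost is $O(\rho^{-2})=O(dB^2)$. This suffices because $B^2\ln2\le B\ln(1+B)\le\ln(C+B)$.

*Lower bound.* The class $\mathcal G^n$ has graph dimension at most $n$, since a shattered set contains at most one pair from each block. Whenever $n\le d$ and $\rho t\sqrt n\le1/46$, Lemmas 6 and 7 give

$$\mathsf K(\rho,d,C)\ge\tfrac n{144}\min\{t\ln t,\ \ln(C+t)\}.$$

If $B\ge92$, take $n=d$ and $t=\lfloor B/46\rfloor$. Then $t\ge\max\{2,B/92\}$, which gives the claim.

If $B<92$, take $t=2$ and $n=\lfloor(92\rho)^{-2}\rfloor$. Then $1\le n\le d$, and the bound is $\Omega(\rho^{-2})$. This suffices because $\rho^{-2}=dB^2\ge dB\ln(1+B)$. ∎

### A.4 Corollary 1

Condition on $S$, $T$ and the selected component. Both $S_X$ and $T_X$ are at most $2\nu$. By Eq. (3), $\mathbb Q'$ is $2\rho_k(\delta)$-flat on both samples with summary $\mu$, except with probability $2\delta$. Intersecting with the event of Thm. 1 gives Eq. (4).

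If $\mathbb Q_i$ is selected with probability $p_i$, then $\mu$ has law $\mathbb Q$. The risks and the divergence therefore average to their counterparts in Eq. (1). Moreover,

$$\sum_ip_i\mathrm{KL}(\mathbb Q_i\|\mathbb P)=\mathrm{KL}(\mathbb Q\|\mathbb P)+\sum_ip_i\mathrm{KL}(\mathbb Q_i\|\mathbb Q).$$

Jensen's inequality now gives $\sum_ip_i\Gamma(\mathbb Q_i)\le\Gamma(\mathbb Q)+\sqrt{2\kappa_k/m}$. ∎

### A.5 Theorem 5

*Part (a).* Let $H,H'\sim\mathbb Q_i$ be independent. Put

$$g(h)=\mathbf R_{\mathbb D}(\mathbb Q_i)-\mathbf R_{\mathbb D}(h),\qquad V=\mathbf E\,g(H)^2,\qquad\psi_y(x)=\mathbf E\big[g(H)1[H(x)=y]\big].$$

As $g$ is centered, $\sum_y\psi_y(x)=0$ and $V=\mathbf E_{(X,Y)\sim\mathbb D}\,\psi_Y(X)$. Thus

$$V^2\le\mathbf E_{\mathbb D_X}\|\psi(X)\|_2^2.\tag{9}$$

We first bound the same expectation under $\nu$. Omitting responses of probability zero,

$$\begin{aligned}\mathrm{Var}\,\mathbf E[g(H)\mid W^1]&=\mathbf E_{X,\theta}\sum_{a\in[b]}\frac{\big(\sum_{y:\theta(y)=a}\psi_y(X)\big)^2}{\Pr_H(\theta(H(X))=a)}\\&\ge\mathbf E_{X,\theta}\sum_{y,y'}1[\theta(y)=\theta(y')]\psi_y(X)\psi_{y'}(X)\\&=(1-1/b)\,\mathbf E_\nu\|\psi(X)\|_2^2.\end{aligned}$$

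Since $\mathbb Q_i$ is contracting, Eq. (7) gives $\mathbf E_\nu\|\psi\|_2^2\le2V/k$.

Next, for any marginal $\nu'$,

$$\mathbf E_{\nu'}\|\psi\|_2^2=\mathbf E\big[g(H)g(H')\,\nu'(H=H')\big].$$

Write $\mathbf d_h=\mathbf d_{h\Delta\mathcal H}(\nu,\mathbb D_X)$. The agreement rates of $h,h'$ under $\nu$ and $\mathbb D_X$ differ by at most $\min\{\mathbf d_h,\mathbf d_{h'}\}\le\sqrt{\mathbf d_h\mathbf d_{h'}}$. By Cauchy–Schwarz,

$$\mathbf E_{\mathbb D_X}\|\psi\|_2^2\le\frac{2V}k+\Big(\mathbf E\,|g(H)|\sqrt{\mathbf d_H}\Big)^2\le V\Big(\frac2k+\mathbf E\,\mathbf d_H\Big).$$

Combining this with Eq. (9) proves the claim.

*Part (b).* Index hypotheses by $s\in\{\pm1\}^N$. Let $\mathcal X$ consist of all sign vectors $x=(x_s)_s$, and put $h_s(x)=x_s$. Let $\nu$ and $\mathbb Q$ be uniform, and set $\gamma=\sqrt{2\epsilon}$. For $j\in[N]$, define $\mathbb D^j$ by making the coordinates $x_s$ independent with means $\gamma s_j$, and setting every label to $+1$.

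Distinct hypotheses $h_s,h_{s'}$ disagree with probability $1/2$ under $\nu$, and with probability $(1-\gamma^2s_js'_j)/2$ under $\mathbb D^j$. So the divergence is exactly $\epsilon$. Also, $\mathbf R_{\mathbb D^j}(h_s)=(1-\gamma s_j)/2$.

Suppose $\mathrm{KL}(\mathbb Q'\|\mathbb Q)<N/10$. Since $\frac16\ln2>\frac1{10}$, Eq. (8) and the product structure of $\mathbb Q$ give a coordinate $j$ with $\mathbb Q'(s_j=1)\in[1/4,3/4]$. On $\mathbb D^j$, the risk of every hypothesis then differs from the Gibbs risk by at least $\gamma/4=\sqrt{\epsilon/8}$. ∎
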